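# Strategic Instrumental Variable Regression Revisited: A Short Proof of the Recovery Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

When people adapt their features to a published scoring rule, changes in the rule can reveal which features cause the outcome. Harris, Ngo, Stapleton, Heidari and Wu (2022) quantify this with a finite-sample error bound for two-stage least squares. We give a short proof that uses one orthogonality relation and one application of Hoeffding's inequality per coordinate. It needs no block matrix inversion and no estimate of the error in the fitted intercept. The argument also shows that the published statement omits a term depending on the deployed rules, without which it is false. We determine this term sharply, and so obtain the published bound for every sequence of rules for which it is valid. With its denominator centered at the mean feature vector, the bound holds for all bounded sequences.

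## 1 Introduction

Applicants for loans, jobs and university places often know how they will be scored, and they prepare accordingly. Harris et al. (2022) observed that a decision-maker can learn from this behavior. A scoring rule moves an applicant's features but has no other path to the applicant's outcome. It is therefore an *instrumental variable* (IV), and two-stage least squares (2SLS) recovers the causal effect of the features despite hidden confounding.

Their main theorem bounds the error of this estimate after $T$ rounds. Much of its proof deals with the intercepts of the two regressions, which are first eliminated by block inversion and then controlled by a separate concentration argument. We avoid both steps by **subtracting a correction from the instrument instead of from the noise**. The intercepts then cancel exactly, leaving a single sum of independent variables with fixed weights.

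### 1.1 The Setting

We use the model of Harris et al. (2022).

**Agents and outcomes.** In round $t=1,\dots,T$, a principal publishes a rule $\theta_t\in[-\beta,\beta]^m$. An agent arrives with a hidden type $(b_t,\mathcal E_t,o_t)$, consisting of baseline features, an effort conversion matrix and an outcome offset. The agent's best response produces the features and outcome

$$x_t=b_t+\mathcal E_t\mathcal E_t^\top\theta_t,\qquad y_t=x_t^\top\theta^*+o_t .$$

The principal sees $(\theta_t,x_t,y_t)$ and wants to estimate $\theta^*$.

**Randomness.** Types are drawn independently from one population, and the components of a type may be arbitrarily dependent. We assume that $\xi_t=o_t-\mathbb E o_t$ is $\sigma_o$-sub-Gaussian, meaning $\mathbb E e^{s\xi_t}\le e^{\sigma_o^2s^2/2}$ for all real $s$. This covers every $o_t$ confined to an interval of length $2\sigma_o$.

The rules form a given sequence. Random rules independent of the types reduce to this case by conditioning. Appendix A.3 treats rules that depend on earlier rounds.

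### 1.2 Overview of Results

Theorem 2.1 of Harris et al. states that, with probability $1-\delta$, the 2SLS estimate satisfies

$$\|\hat\theta-\theta^*\|_2=\widetilde{\mathcal O}\left(\frac{\sqrt{mT\log(1/\delta)}}{\sigma_{\min}\big(\sum_t\theta_t(x_t-\bar b)^\top\big)}\right),\tag{H}$$

where $\bar b$ is the intercept of the first regression.

**A short proof.** One argument gives three bounds (Section 2). The first has the estimator and denominator of (H), with an explicit numerator. The second is (H) with the mean feature vector in place of $\bar b$. The third is the inequality that the original calculation establishes, with half its constant. The $1/\sqrt T$ rate for random rules follows without a matrix Chernoff bound.

**A necessary correction.** Statement (H) cannot be proved for all bounded rules, because it has a one-dimensional counterexample. Section 3 gives this example and shows that our explicit numerator is sharp, up to a logarithmic factor, for every sequence of rules. The correction therefore loses no sequence for which (H) is true.

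### 1.3 Related Work

The closest work is Harris et al. (2022). We keep their plan of writing the error as an inverse matrix times a noise vector and bounding that vector coordinate by coordinate. Their model is related to that of Shavit et al. (2020), and Vo et al. (2023) extend it to include the selection of agents.

Ngo et al. (2021) prove a scalar bound for binary instruments whose denominator is the sample covariance, and our second bound is its vector analogue. They also give a bound for several treatments with an uncentered denominator. Xia et al. (2024) obtain variance-sensitive IV bounds through empirical process theory. Della Vecchia and Basu (2023) derive confidence ellipsoids for a regularized online estimator. We use none of these results.

Our ingredients are classical. The orthogonality of IV residuals to the instruments is textbook material (Cameron and Trivedi, 2005, Section 4.8). Removing an intercept by centering goes back to Frisch and Waugh (1933) and Lovell (1963). Our contribution is to choose the centering that produces the denominator of (H), and to show that the resulting bound is sharp.

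## 2 IV Regression through Zero-Sum Instruments

Let $\tilde\theta_t=(\theta_t^\top,1)^\top$. As in Harris et al., assume that $G=\sum_t\tilde\theta_t\tilde\theta_t^\top$ is invertible. Their estimator is computed in three steps.

1. Regress the features on the rules: $\begin{bmatrix}\hat\Omega\\ \bar b^\top\end{bmatrix}=G^{-1}\sum_t\tilde\theta_tx_t^\top$.
2. Regress the outcomes on the rules: $\begin{bmatrix}\hat\lambda\\ \hat\alpha\end{bmatrix}=G^{-1}\sum_t\tilde\theta_ty_t$.
3. Return $\hat\theta=\hat\Omega^{-1}\hat\lambda$.

Write $\bar\theta,\bar x,\bar o$ for the sample means of $\theta_t,x_t,o_t$. The two denominators of interest come from

$$M=\sum_t\theta_t(x_t-\bar b)^\top,\qquad C=\sum_t\theta_t(x_t-\bar x)^\top .$$

We also need two numbers that depend only on the rules:

$$\kappa=T\,(G^{-1})_{m+1,m+1},\qquad V=\sum_t\|\theta_t\|_2^2+\kappa T\|\bar\theta\|_2^2\ \le\ (1+\kappa)\beta^2mT .$$

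**Theorem 2.1.** *Let $\delta\in(0,1)$ and $L=\sigma_o\sqrt{2\log(2m/\delta)}$. Each of the following holds with probability at least $1-\delta$, a bound with zero denominator being vacuous.*

*(a) $\displaystyle\|\hat\theta-\theta^*\|_2\le\frac{L\sqrt V}{\sigma_{\min}(M)}\le\frac{L\beta\sqrt{(1+\kappa)\,mT}}{\sigma_{\min}(M)}.$*

*(b) $\displaystyle\|\hat\theta-\theta^*\|_2\le\frac{L\beta\sqrt{mT}}{\sigma_{\min}(C)}.$*

*(c) $\displaystyle\|\theta^\dagger-\theta^*\|_2\le\frac{L\beta\sqrt{mT}}{\sigma_{\min}(M)}$, where $\theta^\dagger=M^{-1}\sum_t\theta_t(y_t-\bar o-\bar b^\top\theta^*)$.*

*Proof Sketch.* Replace the instrument by an affine function of it whose values sum to zero over the rounds. Summing the two regressions against this new instrument removes their residuals and their intercepts. What remains is a weighted sum of the $\xi_t$, to which Hoeffding's inequality applies. The complete proof is in Appendix A.1.

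Part (a) is (H) whenever $V=\widetilde{\mathcal O}(mT)$. This holds if the rules average to zero. It also holds if $\lambda_{\min}(G/T)$ is bounded away from zero, since $\kappa\le1/\lambda_{\min}(G/T)$.

Parts (b) and (c) need no such condition. The vector $\theta^\dagger$ is the one whose error is bounded in Appendix B.2 of Harris et al. It involves unobserved quantities and in general differs from $\hat\theta$ (see Section 3).

Part (b) gives the rate for random rules stated in their Corollary 2.2.

**Corollary 2.2.** *Let the rules be i.i.d. and independent of the types, with independent coordinates of variance $\sigma_\theta^2>0$. Let $b_t$ and $\mathcal E_t$ be bounded, so that $\|x_t\|_\infty\le B$ for some $B$. Suppose $c=\sigma_{\min}(\mathbb E[\mathcal E_t\mathcal E_t^\top])>0$. If*

$$T\ge72\left(\frac{m\beta B}{c\,\sigma_\theta^2}\right)^2\log\frac{8m^2}{\delta},$$

*then with probability at least $1-\delta$ the estimate $\hat\theta$ is defined and*

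$$\|\hat\theta-\theta^*\|_2\le\frac{2\beta\sigma_o\sqrt{2m\log(4m/\delta)}}{c\,\sigma_\theta^2\sqrt T}.$$

*Proof Sketch.* The matrix $C/T$ is a sample covariance, so its entries concentrate around those of $\sigma_\theta^2\,\mathbb E[\mathcal E_t\mathcal E_t^\top]$. Appendix A.2 gives the details. The original proof also requires $T$ to be large, although its statement leaves this implicit.

## 3 Sharpness of the Recovery Bound

The quantity $V$ in Theorem 2.1(a) cannot be replaced by one of smaller order.

**Theorem 3.1.** *Fix any rules with $G$ invertible, and any $\sigma_o>0$. There is a population with $b_t=0$, $\|\mathcal E_t\|_2\le1$ and $|o_t|=\sigma_o$ for which $M$ is invertible and, with probability at least $3/16$,*

$$\|\hat\theta-\theta^*\|_2\ge\frac{\sigma_o\sqrt V}{2\,\sigma_{\min}(M)} .$$

*Proof Sketch.* Choose $\mathcal E_t$ so that $M$ is a multiple of the identity. Then $\sigma_{\min}(M)(\hat\theta-\theta^*)$ equals the weighted noise sum, whose mean squared norm is $\sigma_o^2V$. Appendix B completes the argument with a second-moment bound.

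Treat $\beta$ and $\sigma_o$ as constants and take $\delta\le1/2$. Theorems 2.1(a) and 3.1 together show that **(H) holds uniformly over populations if and only if $V=\widetilde{\mathcal O}(mT)$.** Bounded rules can violate this condition, and (H) can then fail even for one fixed population.

**Example 3.2.** Let $m=1$, $\theta_1=0$ and $\theta_t=1$ for $t\ge2$, so $G$ is invertible for $T\ge2$. Let $b_t=0$ and $\mathcal E_t=1$, and let the $o_t$ be independent uniform signs. Then $x_t=\theta_t$, so $\hat\Omega=1$, $\bar b=0$ and $M=T-1$. At $\delta=1/4$, statement (H) predicts an error of $\widetilde{\mathcal O}(T^{-1/2})$.

The slope of a regression on a binary variable is the difference of the two group means. Hence

$$\hat\theta-\theta^*=\frac1{T-1}\sum_{t=2}^To_t-o_1 .$$

With probability at least $1/2$ we have $o_1\sum_{t\ge2}o_t\le0$, and then $|\hat\theta-\theta^*|\ge1$. This contradicts (H) for large $T$. Reading $\bar b$ as the sample mean or the expectation of $b_t$ does not help, since both are also zero.

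The example locates the gap in the original proof. In Appendix A.2 of Harris et al., the symbol $\bar o$ is the intercept of the regression of $o_t$ on $\theta_t$. Their Appendix B.2.2 substitutes the sample mean, which turns $\hat\theta$ into $\theta^\dagger$. In the example the intercept is $o_1$, which does not concentrate.

## 4 Conclusion

Once the instrument is made to sum to zero, the recovery bound for strategic IV regression follows from least-squares orthogonality and Hoeffding's inequality. The same calculation identifies the rule sequences for which the published form is valid. The main conclusion of Harris et al., that randomized rules recover $\theta^*$ at rate $1/\sqrt T$, is unaffected.

The proof of Theorem 2.1 never uses the formula for $x_t$, so it applies however agents respond. It does rely on a linear outcome model, and our sharpness result covers only rules chosen in advance.

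## References

- Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19, 357–367.
- Cameron, A. C. and Trivedi, P. K. (2005). *Microeconometrics: Methods and Applications.* Cambridge University Press.
- Della Vecchia, R. and Basu, D. (2023). Stochastic online instrumental variable regression: Regrets for endogeneity and bandit feedback. arXiv:2302.09357.
- Frisch, R. and Waugh, F. V. (1933). Partial time regressions as compared with individual trends. *Econometrica* 1, 387–401.
- Harris, K., Ngo, D., Stapleton, L., Heidari, H. and Wu, Z. S. (2022). Strategic instrumental variable regression: Recovering causal relationships from strategic responses. *ICML*, 8502–8522. arXiv:2107.05762.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.
- Lovell, M. C. (1963). Seasonal adjustment of economic time series and multiple regression analysis. *Journal of the American Statistical Association* 58, 993–1010.
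- Ngo, D., Stapleton, L., Syrgkanis, V. and Wu, Z. S. (2021). Incentivizing compliance with algorithmic instruments. *ICML*. arXiv:2107.10093.
- Paley, R. E. A. C. and Zygmund, A. (1932). On some series of functions (3). *Proceedings of the Cambridge Philosophical Society* 28, 190–205.
- Shavit, Y., Edelman, B. and Axelrod, B. (2020). Causal strategic linear regression. *ICML*, 8676–8686.
- Vo, K. Q. H., Aadil, M., Chau, S. L. and Muandet, K. (2023). Causal strategic learning with competitive selection. arXiv:2308.16262.
- Xia, E., Wainwright, M. J. and Newey, W. (2024). Instrumental variables: A non-asymptotic viewpoint. arXiv:2410.02015.

## A Recovery bound derivations

Theorem 2.1 and Corollary 2.2 use one external result, which the original proof also uses.

**Fact A.1** (Hoeffding, 1963; sub-Gaussian form). *If $\xi_1,\dots,\xi_T$ are independent and $\sigma$-sub-Gaussian and $w\in\mathbb R^T$ is fixed, then $|w^\top\xi|\le\sigma\|w\|_2\sqrt{2\log(2/\delta)}$ with probability at least $1-\delta$. A mean-zero variable in an interval of length $2\sigma$ is $\sigma$-sub-Gaussian.*

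### A.1 Proof of Theorem 2.1

Let $\Theta,X,y,\xi$ have rows $\theta_t^\top,x_t^\top,y_t,\xi_t$, and let $Z=[\Theta\ \ \mathbf 1]$, so that $G=Z^\top Z$. Fix a vector $p$ in the column space of $Z$ with $\mathbf 1^\top p=1$, and put

$$W=\Theta-Tp\,\bar\theta^\top,\qquad\text{so that}\qquad W^\top X=\sum_t\theta_t(x_t-X^\top p)^\top .$$

The columns of $W$ lie in the column space of $Z$. They are therefore orthogonal to the least-squares residuals $X-\Theta\hat\Omega-\mathbf 1\bar b^\top$ and $y-\Theta\hat\lambda-\hat\alpha\mathbf 1$. Since also $W^\top\mathbf 1=0$,

$$W^\top X=W^\top\Theta\,\hat\Omega,\qquad W^\top y=W^\top\Theta\,\hat\lambda.\tag{1}$$

If $W^\top X$ is invertible, then so is $\hat\Omega$, and (1) gives $W^\top X\hat\theta=W^\top y$. Substituting $y=X\theta^*+(\mathbb Eo_t)\mathbf 1+\xi$ yields

$$W^\top X\,(\hat\theta-\theta^*)=W^\top\xi.\tag{2}$$

Apply Fact A.1 at level $\delta/m$ to each column of $W$ and add the squares. With probability at least $1-\delta$,

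$$\|W^\top\xi\|_2\le L\|W\|_F,\qquad\text{and hence}\qquad\|\hat\theta-\theta^*\|_2\le\frac{L\|W\|_F}{\sigma_{\min}(W^\top X)}.\tag{3}$$

It remains to choose $p$.

**(a)** Take $p=ZG^{-1}e_{m+1}$. Then $Z^\top p=e_{m+1}$, which says that $\Theta^\top p=0$ and $\mathbf 1^\top p=1$. Step 1 of the estimator gives $X^\top p=\bar b$, so $W^\top X=M$. Since $\|p\|_2^2=\kappa/T$, Pythagoras gives $\|W\|_F^2=\|\Theta\|_F^2+\kappa T\|\bar\theta\|_2^2=V$.

**(b)** Take $p=\mathbf 1/T$. Then $W^\top X=C$ and $\|W\|_F^2=\|\Theta\|_F^2-T\|\bar\theta\|_2^2\le\beta^2mT$.

**(c)** With $W$ as in (b), we have $M(\theta^\dagger-\theta^*)=\sum_t\theta_t(o_t-\bar o)=W^\top\xi$. Apply the first inequality in (3). ∎

### A.2 Proof of Corollary 2.2

Let $\nu=\mathbb E\theta_t$ and $\Omega=\mathbb E[\mathcal E_t\mathcal E_t^\top]$. Because $\sum_t(x_t-\bar x)=0$,

$$\frac CT=\frac1T\sum_t(\theta_t-\nu)x_t^\top-(\bar\theta-\nu)\bar x^\top .$$

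The matrices $(\theta_t-\nu)x_t^\top$ are i.i.d. with entries in $[-2\beta B,2\beta B]$. Their mean is $\sigma_\theta^2\Omega$, since the rule is independent of the type.

Put $\eta=\sqrt{2\log(8m^2/\delta)/T}$. Apply Fact A.1 at level $\delta/(4m^2)$ to the $m^2$ entries of their average and to the $m$ entries of $\bar\theta$. With probability at least $1-\delta/2$, every entry of $C/T-\sigma_\theta^2\Omega$ is at most $2\beta B\eta+\beta B\eta$ in absolute value. On this event, by the assumption on $T$,

$$\sigma_{\min}(C)/T\ \ge\ c\sigma_\theta^2-3m\beta B\eta\ \ge\ c\sigma_\theta^2/2 .$$

In particular $C=W^\top X$ is invertible, where $W=\Theta-\mathbf 1\bar\theta^\top$. So $W$ has rank $m$, and its columns are orthogonal to $\mathbf 1$, which gives $Z$ rank $m+1$. Thus $G$ is invertible, and so is $\hat\Omega$ by (1).

Finally, apply Theorem 2.1(b) at level $\delta/2$, conditionally on any rules with $G$ invertible, and take a union bound. ∎

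### A.3 Adaptively chosen rules

Suppose now that $\theta_t$ may depend on earlier rounds, and that the type in round $t$ is independent of $\theta_t$ and those rounds jointly. Identity (2) is algebraic and still holds whenever $G$ and $W^\top X$ are invertible. Only the bound on $\|W^\top\xi\|_2$ changes.

We use the martingale form of Fact A.1 (Azuma, 1967). If each weight $w_t\in[-a,a]$ is chosen before $\xi_t$ is drawn, then $|\sum_tw_t\xi_t|\le a\sigma_o\sqrt{2T\log(2/\delta)}$ with probability at least $1-\delta$.

Apply this to the $m+1$ columns of $Z$, and let $L'=\sigma_o\sqrt{2\log(2(m+1)/\delta)}$. With probability at least $1-\delta$,

$$\|\Theta^\top\xi\|_2\le L'\beta\sqrt{mT}\qquad\text{and}\qquad|\mathbf 1^\top\xi|\le L'\sqrt T .$$

Now use $W^\top\xi=\Theta^\top\xi-(Tp^\top\xi)\,\bar\theta$.

In (b) and (c), $Tp^\top\xi=\mathbf 1^\top\xi$ and $\|\bar\theta\|_2\le\beta\sqrt m$. Both parts therefore hold with numerator $2L'\beta\sqrt{mT}$.

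In (a), let $\gamma=\lambda_{\min}(G/T)$. Then $|Tp^\top\xi|=|e_{m+1}^\top(G/T)^{-1}Z^\top\xi|\le\|Z^\top\xi\|_2/\gamma$. So part (a) holds with numerator $(1+\|\bar\theta\|_2/\gamma)\,L'\sqrt{(\beta^2m+1)T}$.

## B Sharpness derivations

### B.1 Proof of Theorem 3.1

The matrix $A=\Theta^\top\Theta$ is positive definite because $G$ is. Let $a=\lambda_{\min}(A)$. Take $b_t=0$, $\mathcal E_t=\sqrt a\,A^{-1/2}$ and $o_t=\sigma_o\varepsilon_t$, where the $\varepsilon_t$ are independent uniform signs.

The first regression fits $X=a\Theta A^{-1}$ exactly. Hence $\bar b=0$ and $M=\Theta^\top X=aI$. With $W$ as in part (a) of Appendix A.1, identity (2) gives

$$\sigma_{\min}(M)\,\|\hat\theta-\theta^*\|_2=\sigma_o\sqrt Q,\qquad\text{where } Q=\varepsilon^\top H\varepsilon\ \text{ and }\ H=WW^\top .$$

We have $\mathbb EQ=\operatorname{tr}H=V$. Since $H_{st}^2\le H_{ss}H_{tt}$,

$$\mathbb EQ^2=V^2+2\sum_{s\ne t}H_{st}^2\le3V^2 .$$

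The inequality of Paley and Zygmund (1932) states that $\Pr(Q\ge r\,\mathbb EQ)\ge(1-r)^2(\mathbb EQ)^2/\mathbb EQ^2$ for $r\in[0,1]$ and any $Q\ge0$ with $0<\mathbb EQ^2<\infty$. Taking $r=1/4$ gives $\Pr(\sqrt Q\ge\sqrt V/2)\ge3/16$. ∎
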